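# Vertex Covers and the Price of Communication in Federated Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best arm identification with a server and $M$ clients whose $K$ Gaussian arms have client-dependent means. Uplinks are charged per use and the downlink is free. The known bounds on communication involve only the global gaps, and we ask what role the local gaps play. At precision $\varepsilon$, call two clients *conflicting* if some arm is globally within $\varepsilon$ of the global best arm but differs from it by more than $\varepsilon$ at both clients. Let $\kappa(\varepsilon)$ be the vertex cover number of the resulting graph, and let $V=2\int_0^1\kappa(\varepsilon)\,d\varepsilon/\varepsilon$. For algorithms that find the global best arm within $\Lambda/\Delta^2$ time steps, where $\Delta$ is the smallest global gap, we prove that the locally minimax number of uplink uses is

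$$(1+o(1))\,\frac{V}{\ln\Lambda}+O(1)$$

as the error probability vanishes, with $K$ and $M$ fixed and uniformly over instances. One algorithm, FedCover, attains this on all instances. The lower bound allows arbitrary messages, adaptive schedules and signalling by silence. In particular, when the clients share a local best arm, a bounded number of messages suffices however small the gaps are. We also show that communication is almost cost-free at every price if the price is known, whereas no single algorithm achieves this at all prices.

## 1 Introduction

We work in the federated bandit model of Reddy, Karthik and Tan (2023). Each client seeks its *local* best arm, and the server seeks the *global* best arm, whose mean averaged over the clients is largest. The total cost is the number of pulls plus $C$ times the number of uplink uses. Their algorithm FedElim has every client upload at times $1,2,4,\ldots$. It uses at most $M\sum_k\lceil\log_2T_k\rceil$ uploads, where $T_k$ bounds the time needed to resolve the global gap of arm $k$.

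An instance has both local and global gaps, yet only the global ones enter this bound. We ask: *which clients actually have to speak, and how often?*

### 1.1 Motivation

Suppose that two products are nearly tied worldwide. If they are nearly tied in every region, each region can check this alone, and silence tells the server that testing should continue. If instead a strong preference in one region cancels the opposite preference in another, neither region can see the tie. One of the two must keep reporting, although the other can check the cancellation silently. With many products, the reporting regions must therefore meet every such pair. We show that this requirement determines the optimal amount of communication, including the leading constant.

### 1.2 Related Works

Réda, Vakili and Kaufmann (2022) obtain near-optimal sample complexity with $\lceil\log_2(8/\Delta)\rceil$ rounds in a more general weighted model. Chen et al. (2022) prove that, for schedules fixed in advance, near-optimality forces a bounded ratio between consecutive communication times.

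For adaptive rounds, Tao, Zhang and Zhou (2019) and Tuynman and Degenne (2025) give lower bounds. With two arms and sample budget $\Lambda/\Delta^2$, the bound of the latter has order at most $\ln(1/\Delta)/(\ln\ln(1/\Delta)+\ln\Lambda)$, and their algorithm uses order $\ln(1/\Delta)$ batches. These bounds concern rounds, between which no information flows. They do not apply when a client can stay silent or interrupt.

Karpov and Zhang (2023) prove an $\Omega(KM)$ bound on bits for heterogeneous clients. Wang et al. (2024) trigger uploads by sample counts when all clients face the same bandit. To our knowledge, no earlier work relates the number of uploads to the local gaps or determines its leading constant in terms of the gaps.

We borrow several ideas:

- Successive elimination is from Even-Dar, Mannor and Mansour (2006).
- Scheduling a long batch from a rough estimate appears in Jin et al. (2023).
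- Staying silent while local data agree with a shared prediction is standard in stream monitoring (Sharfman, Schuster and Keren 2007; Giatrakos et al. 2012).
- Our lower bound is a statistical form of the rectangle argument of Yao (1979).
- Encoding data in the time of a message is studied by Impagliazzo and Williams (2010).

Vertex covers also occur in multiparty equality testing (Esperet and Raymond 2025). There the graph is a given network, whereas ours is created by the unknown means.

### 1.3 Contributions

- We introduce the conflict graphs and the quantity $V$. FedCover keeps the pull guarantee of FedElim for small error probabilities and uses about $V/\ln\Lambda$ uploads (Theorems 1 and 2).
- We prove a lower bound with the same leading constant, near every instance and for all adaptive algorithms (Theorem 3 and Corollary 1). At fixed confidence and optimal sample order, the worst case has order $\ln(1/\Delta)/\ln\ln\ln(1/\Delta)$ (Corollary 2).
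- We determine the price of not knowing $C$. The best competitive ratio is bounded when $C$ is known. Otherwise it is about $(1-1/M)\ln(1/\Delta_0^2)/\ln\ln(1/\Delta_0)$ on instances with gaps at least $\Delta_0$ (Theorem 4).

## 2 Notations and Problem Setup

Fix $K,M\ge2$ and $\delta\in(0,1)$. Throughout, $c$ denotes a positive constant that depends only on $K$ and $M$ and may change between occurrences.

### 2.1 Local Margins and Conflict Graphs

An instance is a matrix $\boldsymbol\mu=[\mu_{k,m}]$. Pulling arm $k$ at client $m$ at time $n$ reveals $X_{k,m}(n)\sim\mathsf N(\mu_{k,m},1)$, and all these variables are independent. The global means are $\mu_k=\frac1M\sum_m\mu_{k,m}$, with a unique maximiser $k^*$.

For $k\ne k^*$ let $\Delta_k=\mu_{k^*}-\mu_k$, and let $\Delta=\Delta(\boldsymbol\mu)=\Delta_{k^*}=\min_{k\ne k^*}\Delta_k$. The local gaps $\Delta_{k,m}$ are defined in the same way from the means of client $m$. The *local margin* of $k^*$ over $k$ is

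$$\theta_{k,m}=\mu_{k^*,m}-\mu_{k,m}.$$

Margins can have either sign, and for $k\neq k^*$ they average to $\Delta_k$.

The *conflict graph* $G(\varepsilon)$ has vertex set $[M]$. Distinct clients $a,b$ are adjacent if some $k\ne k^*$, called a *witness*, satisfies

$$\Delta_k\le\varepsilon<\min\{|\theta_{k,a}|,|\theta_{k,b}|\}.$$

Let $\kappa(\varepsilon)\le M-1$ be the smallest size of a vertex cover of $G(\varepsilon)$, and define

$$V(\boldsymbol\mu)=2\int_0^1\kappa(\varepsilon)\,\frac{d\varepsilon}{\varepsilon}.$$

The graph changes only at the positive values among the $\Delta_k$ and $|\theta_{k,m}|$. We call these *breakpoints*; there are at most $2KM$ of them.

### 2.2 Communication Model

In each time step, a client pulls a set of its arms, once each, and then decides whether to use its uplink. The server sees the messages, knows who was silent, and replies for free. All rules may be adaptive and randomised. The server declares the global best arm at time $\tau$, and until then every client pulls at least one arm per step.

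Let $N$ be the total number of pulls and $R$ the number of uplink uses. The total cost is $N+CR$, and $N\ge M\tau$. Our lower bounds allow messages of any content. Our upper bounds also hold when each use carries one scalar.

### 2.3 Objective

An algorithm is *$\delta$-PAC* if, on every instance and with probability at least $1-\delta$, the server declares $k^*$ and each client with a unique local best arm declares that arm.

Let $\Lambda\ge16$ and $\Delta_0\in(0,1]$. A $\delta$-PAC algorithm is *$(\Lambda,\Delta_0)$-fast* on a set of instances if every $\boldsymbol\nu$ in the set with $\Delta_0\le\Delta(\boldsymbol\nu)\le1$ satisfies

$$P_{\boldsymbol\nu}\big(\tau>\Lambda/\Delta(\boldsymbol\nu)^2\big)\le\delta .$$

As usual for elimination methods, we do not charge for a failure event of probability $\delta$. Thus we measure communication by

$$\bar R(\boldsymbol\nu)=\inf\{\mathbb E_{\boldsymbol\nu}[R\,\mathbf 1_F]:P_{\boldsymbol\nu}(F)\ge1-\delta\}.$$

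If $R\le x$ with probability at least $1-\delta$, then $\bar R\le x$.

A server that happens to guess the instance could have its guess confirmed by silence, so we state lower bounds over a neighbourhood. Let

$$\mathcal B(\boldsymbol\mu)=\{\boldsymbol\nu:|\nu_{k,m}-\mu_{k,m}|\le|\theta_{k,m}|/2\text{ for all }k,m\}.$$

Let $\mathcal N(\boldsymbol\mu)$ consist of the members of $\mathcal B(\boldsymbol\mu)$ with the same global means as $\boldsymbol\mu$. They have exactly the same global gaps, and the same margins up to a factor of two.

## 3 The Federated Vertex Cover Algorithm (FedCover)

### 3.1 Algorithm-Specific Notations

The algorithm takes a parameter $\lambda\ge\max\{16,2\ln(1/\delta)\}$ and is not told $C$. *Checkpoint* $t\ge0$ is time $2^t$. Put

$$B_t=\lambda+512M^3\ln(2KM(t+1)),\qquad \rho_t=\sqrt{\frac{B_t}{M2^t}},\qquad\eta_t=\frac{\rho_t}{4M}.$$

Since $1\le B_{t+1}/B_t\le4/3$, we have $1/2\le\rho_{t+1}^2/\rho_t^2\le2/3$. The *poll checkpoints* are $u_0=0$ and $u_{j+1}=u_j+h_j$, where

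$$h_j=\left\lfloor\log_2\frac{B_{u_j}}{32M^3\ln(2KM^2B_{u_j})}\right\rfloor .$$

The fraction increases with $B_{u_j}$ and exceeds $2$ at the value $512M^3\ln(2KM)$. Hence $h_j\ge1$.

Let $\hat\mu_{k,m}(t)$ be the mean of $X_{k,m}(1),\ldots,X_{k,m}(2^t)$, and let $\hat\mu_k(t)$ be its average over $m$. Write

$$d_m^{r,k}=\mu_{r,m}-\mu_{k,m},\qquad \hat d_m^{r,k}(t)=\hat\mu_{r,m}(t)-\hat\mu_{k,m}(t).$$

The server keeps a set $\mathcal S_{\rm g}$ of *active* arms, and client $m$ keeps a local set $\mathcal S_{{\rm l},m}$. All these sets start as $[K]$.

A *report* consists of at most $K-1$ numbers that determine a client's empirical differences between active arms. For now it counts as one uplink use. Client $m$ *marks* a pair $(r,k)$ of active arms at checkpoint $t$ if $|\hat d^{r,k}_m(t)|>4\eta_t$.

### 3.2 Algorithm Description

*Selection and local elimination.* In each step, client $m$ pulls every arm in $\mathcal S_{\rm g}\cup\mathcal S_{{\rm l},m}$. At checkpoint $t$ it removes $k$ from $\mathcal S_{{\rm l},m}$ if $\hat d_m^{r,k}(t)>2\sqrt M\rho_t$ for some $r\in\mathcal S_{{\rm l},m}$. When a local or global set becomes a singleton, its arm is declared and the set is emptied.

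Checkpoint $t$ is *full* if $t=0$ or an alarm was raised at checkpoint $t-1$. Otherwise it is *ordinary*. Communication ends when the server declares.

*At a full checkpoint*, all clients report and the server proceeds as follows.

1. It removes every active $k$ with $\hat\mu_r(t)-\hat\mu_k(t)>2\rho_t$ for some active $r$. It then records each client's marks among the remaining arms.
2. For each active $r$ it forms a graph $\hat G_r$, joining two clients if they mark a common pair $(r,k)$. It chooses $r$ and a vertex cover $\mathcal W$ of $\hat G_r$ so that $|\mathcal W|$ is smallest.
3. For each active $k\ne r$, at most one client outside $\mathcal W$ marks $(r,k)$. That client is the *owner* $o(k)$. If there is none, $o(k)=1$.
4. It broadcasts these choices and the following predictions. For $m\ne o(k)$, the prediction $p_{k,m}$ is $\hat d_m^{r,k}(t)$ if $m\in\mathcal W$, and $0$ otherwise. The owner's prediction is fixed by

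$$\sum_mp_{k,m}=0.\tag{1}$$

*At an ordinary checkpoint*, two rules apply.

1. Client $m$ raises an *alarm*, by sending a report, if its marks differ from the recorded ones or if $|\hat d_m^{r,k}(t)-p_{k,m}|>\rho_t$ for some active $k\ne r$.
2. If $t$ is a poll checkpoint, the clients in $\mathcal W$ report in any case, and the server repeats step 4 with the new values. It can tell from a report whether that report is an alarm.

**Remark 1.** By (1), the predictions describe a global tie. Silence therefore certifies that the active arms are still close. A report is typically accurate to $2^{-t/2}$, while the tolerance is about $\sqrt\lambda$ times larger. Thus one report remains useful until time has grown by a factor of about $\lambda$.

## 4 Performance Analysis of FedCover

The proofs are in the supplementary material. Let $\mathcal E$ be the event that, for all $t,k,m$,

$$|\hat\mu_k(t)-\mu_k|\le\rho_t\quad\text{and}\quad|\hat\mu_{k,m}(t)-\mu_{k,m}|\le\sqrt M\rho_t .$$

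Let $\bar n(x)$ be the smallest $2^t$ with $4\sqrt M\rho_t<x$, and set $\bar n(0)=\infty$.

**Theorem 1.** *We have $P(\mathcal E)\ge1-\delta/2$. On $\mathcal E$, all declarations of FedCover are correct, $\tau\le2\bar n(\sqrt M\Delta)$, and*

$$N\le\sum_{k,m}\max\{\bar n(\Delta_{k,m}),\,2\bar n(\sqrt M\Delta_k)\}.$$

*Moreover, $\bar n(x)\le1+\big(32\lambda+c\ln\ln(\lambda+1/x)\big)/x^2$.*

Reddy, Karthik and Tan bound the total cost of FedElim by $3T$, where

$$T\sim51\ln(1/\delta)\sum_{k,m}\max\{\Delta_{k,m}^{-2},(M\Delta_k^2)^{-1}\}\qquad\text{as }\delta\to0.$$

With $\lambda=2\ln(1/\delta)$, Theorem 1 also gives $N\le3T$ for small $\delta$.

### 4.1 The Number of Uplink Uses

**Theorem 2.** *On every instance, FedCover satisfies*

$$\mathbb E[R\,\mathbf 1_{\mathcal E}]\le\Big(1+\frac{c\ln\ln\lambda}{\ln\lambda}\Big)\frac{V(\boldsymbol\mu)}{\ln\lambda}+c .$$

*Theorem 1 and this bound also hold for a variant in which each uplink use carries at most one scalar.*

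The proof shows that, apart from a bounded expected number of checkpoints, $|\mathcal W|$ is at most the current value of $\kappa$ and alarms are rare. The next result shows that no algorithm does better to first order.

**Theorem 3.** *Let $\Delta(\boldsymbol\mu)\ge\Delta_0$. For every algorithm that is $(\Lambda,\Delta_0)$-fast on $\mathcal B(\boldsymbol\mu)$, there is $\boldsymbol\nu\in\mathcal N(\boldsymbol\mu)$ with*

$$\bar R(\boldsymbol\nu)\ge\Big(1-2M\sqrt\delta-\frac{c\ln\ln\Lambda}{\ln\Lambda}\Big)\frac{V(\boldsymbol\mu)}{\ln\Lambda}-8KM^2 .$$

The proof cuts time into windows whose endpoints have ratio slightly above $\Lambda$. If two conflicting clients were both silent in a window, we could combine their data from different instances and obtain an easy instance on which the algorithm fails to stop. So the speakers in a window essentially form a vertex cover.

**Corollary 1.** *Suppose that $\Lambda\ge c\big(\ln(1/\delta)+\ln\ln(16/\Delta_0)\big)$ for a sufficiently large $c$, and that $\Delta(\boldsymbol\mu)\ge\Delta_0$. Let $R^*(\boldsymbol\mu)$ be the infimum of $\sup_{\boldsymbol\nu\in\mathcal N(\boldsymbol\mu)}\bar R(\boldsymbol\nu)$ over algorithms that are $(\Lambda,\Delta_0)$-fast on all instances. Then*

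$$\Big|R^*(\boldsymbol\mu)-\frac{V(\boldsymbol\mu)}{\ln\Lambda}\Big|\le c\Big(\sqrt\delta+\frac{\ln\ln\Lambda}{\ln\Lambda}\Big)\frac{V(\boldsymbol\mu)}{\ln\Lambda}+c .$$

*FedCover with $\lambda=\Lambda/64$ attains the upper bound for all $\boldsymbol\mu$ simultaneously.*

At fixed confidence, the best achievable order of $\tau$ is $\Delta^{-2}\ln\ln(1/\Delta)$ (Farrell 1964; Jamieson et al. 2014). This leads to a triple logarithm.

**Corollary 2.** *Fix $\delta$, and put $Q(\Delta)=(M-1)\ln(1/\Delta^2)/\ln\ln\ln(1/\Delta)$. The following hold as $\Delta\to0$.*

*(a) FedCover with $\lambda=\max\{16,2\ln(1/\delta)\}$ has $\tau=O(\Delta^{-2}\ln\ln(1/\Delta))$ on $\mathcal E$ and $\bar R\le(1+o(1))Q(\Delta)$, uniformly over instances with gap $\Delta$.*

*(b) Suppose that a $\delta$-PAC algorithm has $\tau\le A\Delta^{-2}\ln\ln(16/\Delta)$ with probability at least $1-\delta$ whenever $\Delta\le1$, for some constant $A$. Then $\bar R\ge(1-2M\sqrt\delta-o(1))Q(\Delta)$ on some instance with gap $\Delta$.*

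### 4.2 Total Cost When the Uplink Cost Is Unknown

The bound $3T$ for FedElim assumes that $C\ln T_k\le T_k$. We now ask what is possible without such a restriction. Every algorithm is compared with the cost of sampling at the elimination rate and uploading once per client, namely $T^\circ+CM$, where

$$T^\circ=\sum_{k,m}\max\{\psi(\Delta_{k,m}),\psi(\sqrt M\Delta_k)\},\qquad\psi(x)=1+\frac{\ln(1/\delta)+\ln\ln(16+1/x)}{x^2}.$$

A $\delta$-PAC algorithm is *$\alpha$-competitive at $C$* if $N+CR\le\alpha(T^\circ+CM)$ with probability at least $1-\delta$, on every instance whose local and global gaps are all at least $\Delta_0$.

**Theorem 4.** *(a) For each $C\ge0$, some algorithm is $c$-competitive at $C$, for all $\Delta_0$.*

*(b) Let $\alpha^*$ be the infimum of the $\alpha$ for which one algorithm is $\alpha$-competitive at every $C\ge0$. For fixed $\delta$ and $\Delta_0\to0$,*

$$(1-2M\sqrt\delta-o(1))\,\omega\le\alpha^*\le(1+o(1))\,\omega,\qquad\omega=\Big(1-\frac1M\Big)\frac{\ln(1/\Delta_0^2)}{\ln\ln(1/\Delta_0)} .$$

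**Remark 2.** For $\delta<1/(4M^2)$, no algorithm that is agnostic to $C$ has a bounded ratio. Some restriction relating $C$ to the instance is therefore necessary for a guarantee like that of FedElim.

## 5 Examples

**Agreement.** Suppose that $k^*$ is a local best arm at every client. Then $0\le\theta_{k,m}\le M\Delta_k$, so arm $k$ is a witness only for $\varepsilon\in[\Delta_k,M\Delta_k)$. Hence $V\le2KM\ln M$, and $\bar R\le c$ for all gaps and all $\delta$. FedCover does not need to know in advance that the clients agree.

**Two arms.** Order the absolute margins as $x_1\ge\cdots\ge x_M$. The edges of each conflict graph form a clique, so

$$V=\sum_{m=2}^M\max\Big\{0,\ \ln\frac{\min\{1,x_m^2\}}{\Delta^2}\Big\}.$$

The client with the strongest preference contributes nothing.

**Arbitrary graphs.** Let $H$ be a graph on $[M]$ with at least one edge, and let $\Delta<1$. Besides $k^*$, take one arm per edge $\{a,b\}$, with margins $1+MΔ$ at $a$, $-1$ at $b$, and $0$ elsewhere. Then $G(\varepsilon)=H$ for $\Delta\le\varepsilon<1$. So $V$ is $\ln(1/\Delta^2)$ times the vertex cover number of $H$. For a star, every client has a strong preference, yet one speaker suffices.

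**The worst case.** Always $V\le(M-1)\ln(1/\Delta^2)$ for $\Delta\le1$. Equality holds for the instance

$$\mu_{1,m}=0,\quad\mu_{2,m}=2\ \ (m<M),\quad\mu_{2,M}=-2(M-1)-M\Delta,\quad\mu_{k,m}=-2\ \ (k\ge3),\tag{2}$$

whose conflict graph is complete for $\Delta\le\varepsilon\le1$. Every member of $\mathcal B(\boldsymbol\mu)$ then has all local gaps at least $1$.

## 6 Summary and Future Work

To first order, a sample-efficient algorithm needs one vertex cover of the conflict graph to speak each time the clock grows by the factor $\Lambda$. The results are asymptotic and treat $K$ and $M$ as fixed. We have not optimised the constants $c$, which are large. At fixed $\delta$ the leading constants match only up to the factor $1-2M\sqrt\delta$. It remains open to find the sharp answer when $M$ grows with $\Lambda$, or when clients may idle at no cost.

# Supplementary Material

We use two standard facts. A centred Gaussian of variance $\sigma^2$ exceeds $x$ in absolute value with probability at most $2e^{-x^2/(2\sigma^2)}$. Pinsker's inequality states that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

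## Proof of Theorem 1

Each inequality defining $\mathcal E$ fails with probability at most $2e^{-B_t/2}$. Since $e^{-\lambda/2}\le\delta$,

$$P(\mathcal E^c)\le\delta\sum_{t\ge0}2K(M+1)\,(2KM(t+1))^{-256M^3}\le\delta/2 .$$

On $\mathcal E$, no arm leads $k^*$ empirically by more than $2\rho_t$, and no arm leads a local best arm by more than $2\sqrt M\rho_t$. So these arms are never eliminated, and all declarations are correct.

**Lemma 1.** *On $\mathcal E$, an arm $k$ that is active after checkpoint $t+1$ satisfies $\mu_{k^*}-\mu_k\le4\rho_t$.*

*Proof.* Suppose that some $s\in\{t,t+1\}$ is full. Then $k$ survived it, so $\hat\mu_{k^*}(s)-\hat\mu_k(s)\le2\rho_s$. On $\mathcal E$ this gives $\mu_{k^*}-\mu_k\le4\rho_s\le4\rho_t$.

Otherwise $t$ is ordinary and has no alarm. Averaging the clients' tests and using (1) gives $|\hat\mu_r(t)-\hat\mu_{k'}(t)|\le\rho_t$ for every active $k'$. Hence $\hat\mu_{k^*}(t)-\hat\mu_k(t)\le2\rho_t$, and we conclude as before. ∎

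By Lemma 1, each $k\ne k^*$ is inactive by time $2\bar n(\sqrt M\Delta_k)$. A locally suboptimal arm leaves $\mathcal S_{{\rm l},m}$ by the first checkpoint with $4\sqrt M\rho_t<\Delta_{k,m}$, that is, by time $\bar n(\Delta_{k,m})$. A best arm leaves its set together with its last competitor. This proves the bounds on $\tau$ and $N$.

Finally, write $\bar n(x)=2^t$. If $t\ge1$, minimality gives $2^t\le32B_{t-1}/x^2$. Since $B_s2^{-s}\le B_0(2/3)^s$, we also have $t\le c\ln(\lambda+1/x)$. Thus $B_{t-1}\le\lambda+c\ln\ln(\lambda+1/x)$, which proves the last claim. ∎

## Proof of Theorem 2

Let $e_t=\max_{k,m}|\hat\mu_{k,m}(t)-\mu_{k,m}|$. Call $t$ *noisy* if $e_t>\eta_t$. Call $t$ *exceptional* if at least one of the following holds:

- $t\le1$;
- $t-1$ or $t$ is noisy;
- the interval $[\eta_t,8\rho_t]$ contains one of the numbers $\Delta_k$ or $|d_m^{r,k}|$, over all arms and clients.

Let $D$ be the number of exceptional checkpoints. Since $2^t\eta_t^2/2=B_t/(32M^3)$, checkpoint $t$ is noisy with probability at most $2KM(2KM(t+1))^{-16}$. These probabilities sum to less than $1$. A given number lies in $[\eta_t,8\rho_t]$ for at most $1+5\ln(32M)$ values of $t$, because $\rho_{t+1}^2\le\frac23\rho_t^2$. Therefore $\mathbb ED\le c$.

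*Block* $j$ consists of the checkpoints $u_j<t\le u_{j+1}$. Put

$$v_j=\max\{\kappa(\varepsilon):\rho_{u_{j+1}}\le\varepsilon\le\rho_{u_j}\}.$$

Call block $j$ *stale* if $e_s>\eta_{u_{j+1}}$ for some $s$ with $u_j\le s<u_{j+1}$. The definition of $h_j$ gives $2^{u_j}\eta_{u_{j+1}}^2/2\ge\ln(2KM^2B_{u_j})$. A union bound then yields

$$P(\text{block }j\text{ is stale})\le\frac{h_j}{MB_{u_j}}.\tag{3}$$

**Lemma 2.** *On $\mathcal E$, let $t$ be an ordinary, unexceptional checkpoint in block $j$. Then $|\mathcal W|\le v_j$. An alarm can occur at $t$ only if $v_j\ge1$ and the block is stale.*

*Proof.* By Lemma 1, every active arm has $\mu_{k^*}-\mu_k\le4\rho_{t-2}\le8\rho_t$. As $t$ is unexceptional, it follows that

$$\mu_{k^*}-\mu_k<\eta_t\quad\text{for all active }k.\tag{4}$$

Each $|d_m^{r,k}|$ is either below $\eta_t$ or above $8\rho_t$. For $s\in\{t-1,t\}$ we have $|\hat d_m^{r,k}(s)-d_m^{r,k}|\le2\eta_s$ and $\eta_t\le\eta_s\le\sqrt2\,\eta_t$. So at both checkpoints, an active pair is marked exactly when $|d_m^{r,k}|>8\rho_t$.

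Since $t$ is ordinary, checkpoint $t-1$ was full or had no alarm. In either case the marks at $t-1$ are the recorded ones. Hence no mark causes an alarm at $t$. Moreover, by (4), the graph $\hat G_{k^*}$ formed at the last full checkpoint is a subgraph of $G(\rho_t)$. This gives $|\mathcal W|\le\kappa(\rho_t)\le v_j$.

Now suppose that $\mathcal W$ is empty or the block is not stale. Fix an active $k\ne r$, where $r$ is the reference arm in force, and consider a client $m\ne o(k)$.

- If $m\in\mathcal W$, its prediction dates from some $s\in[u_j,t-1]$. So $|p_{k,m}-d_m^{r,k}|\le2e_s\le2\eta_t$.
- If $m\notin\mathcal W$, it does not mark $(r,k)$. So $|p_{k,m}-d_m^{r,k}|=|d_m^{r,k}|<\eta_t$.

By (4), $|\sum_md_m^{r,k}|=M|\mu_r-\mu_k|<M\eta_t$. Together with (1), this shows that the owner's prediction is wrong by at most $2(M-1)\eta_t+M\eta_t$. Adding the current noise $2\eta_t$, every client has

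$$|\hat d_m^{r,k}(t)-p_{k,m}|\le3M\eta_t<\rho_t.\tag{5}$$

Thus there is no alarm. ∎

**Counting messages.** Charge the messages of each full checkpoint $t\ge1$ to the alarm at $t-1$. Every checkpoint is then charged at most $2M$ messages. An ordinary, unexceptional checkpoint without an alarm costs at most $v_j$ if it is the poll $u_{j+1}$, and nothing otherwise. Hence, on $\mathcal E$,

$$R\le\sum_jv_j+\Xi,\qquad\Xi=2MD+2M\sum_jv_jh_j\mathbf 1\{\text{block }j\text{ is stale}\}.\tag{6}$$

Since $B_{u_j}\ge256\cdot2^{h_j}\ge2h_j^3$, inequality (3) gives

$$\mathbb E\,\Xi\le c+\sum_jv_j/h_j.\tag{7}$$

Let $\ell_j=\ln(\rho_{u_j}^2/\rho_{u_{j+1}}^2)$ and write $B=B_{u_j}$. We have $h_j\ln2\ge\ln B-c\ln\ln B$ and $B_{u_{j+1}}\le B(1+h_j)$. Therefore

$$\ell_j\ge\ln B-c\ln\ln B,\qquad\ell_j\ge h_j\ln(3/2),\qquad h_j\ge(\ln B)/c.\tag{8}$$

As $B\ge\lambda\ge16$, it follows that

$$\frac{1+1/h_j}{\ell_j}\le\Big(1+\frac{c\ln\ln\lambda}{\ln\lambda}\Big)\frac1{\ln\lambda}.\tag{9}$$

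At most $c$ blocks have $\rho_{u_j}>1$, by (8) and $\rho_0^2\le B_0$. At most $4KM$ blocks have a breakpoint in $[\rho_{u_{j+1}},\rho_{u_j}]$. In every other block,

$$v_j\ell_j=2\int_{\rho_{u_{j+1}}}^{\rho_{u_j}}\kappa(\varepsilon)\,\frac{d\varepsilon}{\varepsilon},$$

and these integrals sum to at most $V$. Combining (6), (7) and (9) proves the bound.

**One scalar per use.** Send all alarms and all reports at full checkpoints coordinate by coordinate. This multiplies $\Xi$ by at most $K$, which only changes $c$.

It remains to handle a report without an alarm at a poll checkpoint $u=u_j$. The residuals $\hat d_m^{r,k}(u)-p_{k,m}$ of the reporting client lie in $[-\rho_u,\rho_u]$. Round them with error at most $\eta_{u_{j+1}}$. This needs at most $4M2^{h_j/2}+2\le B_u$ values per coordinate, so the rounded vector has an index $1\le i\le B_u^{K-1}$.

If $B_u^{K-1}<2^u$, the client sends one empty message at time $2^u+i$. The server decodes it and updates the predictions before checkpoint $u+1$. Otherwise the client reports coordinate by coordinate. The latter case requires $u_j\le c\ln\lambda$, so by (8) it occurs for at most $c$ values of $j$.

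Rounding preserves (1), so Theorem 1 is unaffected. The bound in (5) becomes $3(M-1)\eta_t+M\eta_t+2\eta_t<\rho_t$, so Lemma 2 still holds. Thus (6) and (7) hold with $\Xi$ replaced by $K\Xi+c$ and the right side of (7) multiplied by a constant. ∎

## Proof of Theorem 3

Put $J=\lceil(\ln\Lambda)^2\rceil$ and $\Gamma=4\Lambda M^2J^4$. For $n\ge1$ and distinct clients $a,b$, let $Q_{ab}(n)$ be the event that $\tau>\Gamma n$ and neither $a$ nor $b$ uses its uplink at any time in $(n,\Gamma n]$.

**Lemma 3.** *Let $s=1/(J^2\sqrt n)$, and fix an instance and an arm $k$. For $0\le i,j<J$, let $P^{ij}$ be the law obtained by adding $is$ to entry $(k,a)$ and subtracting $js$ from entry $(k,b)$. If $P^{ij}(Q_{ab}(n))\le\delta$ whenever $i>j$, then*

$$\frac1J\sum_iP^{ii}(Q_{ab}(n))\le\frac1J+\sqrt{\delta+\frac2J}.$$

*Proof.* Let $Z$ consist of all random seeds, all rewards at times up to $n$, and all rewards of clients other than $a$ and $b$. Rewards of arms that are not pulled are included. Let $Y_a$ and $Y_b$ be the remaining rewards of $a$ and $b$. Under $P^{ij}$, the objects $Z,Y_a,Y_b$ are independent. The law of $Y_a$ depends only on $i$, and the law of $Y_b$ depends only on $j$.

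Consider the *muted run*, in which messages sent by $a$ or $b$ after time $n$ are discarded. In this run everything the server does is a function of $Z$. Define three events in the muted run:

- $U$: the server has not declared by time $\Gamma n$;
- $A_a$: client $a$ attempts no message in $(n,\Gamma n]$;
- $A_b$: client $b$ attempts no message in $(n,\Gamma n]$.

These events are determined by $Z$, by $(Z,Y_a)$ and by $(Z,Y_b)$, respectively. The real and muted runs agree until the first attempt after time $n$. Hence $Q_{ab}(n)=U\cap A_a\cap A_b$, and

$$P^{ij}(Q_{ab}(n))=\mathbb E^{ij}[f_i(Z)g_j(Z)].$$

Here $f_i=\mathbf 1_UP(A_a\mid Z)$ depends only on $i$, and $g_j=P(A_b\mid Z)$ depends only on $j$. Both take values in $[0,1]$.

The KL divergence between the laws of $Z$ under $P^{ij}$ and $P^{00}$ is at most $n(i^2+j^2)s^2/2\le J^{-2}$. So their total variation distance is at most $1/J$. In particular, $\mathbb E^{00}[f_ig_j]\le\delta+1/J$ for $i>j$.

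Put $z_i=f_ig_i$. Then $z_i^2\le1$, and $z_iz_j\le f_ig_j$ for $i>j$. Expanding the square gives

$$\mathbb E^{00}\Big[\Big(\frac1J\sum_iz_i\Big)^2\Big]\le\frac1J+\delta+\frac1J .$$

Now apply the Cauchy–Schwarz inequality and $P^{ii}(Q_{ab}(n))\le\mathbb E^{00}[z_i]+1/J$. ∎

**The prior.** For each $k\ne k^*$ and each pair $a<b$, independently draw $\xi_{k,a,b}$ uniformly from $[-w_{k,a,b},w_{k,a,b}]$, where

$$w_{k,a,b}=\frac{\min\{|\theta_{k,a}|,|\theta_{k,b}|\}}{2M}.$$

Add $\xi_{k,a,b}$ to entry $(k,a)$ of $\boldsymbol\mu$ and subtract it from entry $(k,b)$. The global means do not change, and entry $(k,m)$ moves by at most $|\theta_{k,m}|/2$ in total. So the resulting instance $\boldsymbol\nu$ lies in $\mathcal N(\boldsymbol\mu)$. Write $\mathbb P$ and $\mathbb E$ for the joint law of $\boldsymbol\nu$ and the run.

**Windows.** Consider the windows $(n,\Gamma n]$ with $n\in\{1,\Gamma,\Gamma^2,\ldots\}$. Call a window *regular* if no breakpoint $\beta$ has $\beta^{-2}\in[n/\Gamma,\Gamma^2n]$. At most $8KM$ windows are irregular.

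Let $\kappa_n=\kappa(n^{-1/2})$, and let $S$ be the sum of $\kappa_n$ over the regular windows. Since $V=\int_1^\infty\kappa(x^{-1/2})\,dx/x$,

$$S\ge V/\ln\Gamma-8KM^2.\tag{10}$$

Fix a regular window with $\kappa_n\ge1$, an edge $a<b$ of $G(n^{-1/2})$, and a witness $k$ for it. Regularity gives

$$\Delta_k<\frac1{\Gamma\sqrt n},\qquad\min\{|\theta_{k,a}|,|\theta_{k,b}|\}>\sqrt{\Gamma/n}\ge\frac M{\sqrt n}.\tag{11}$$

**Step 1: the algorithm rarely stops by the end of the window.** Take $\boldsymbol\nu\in\mathcal N(\boldsymbol\mu)$. Raise an arm with global gap $\Delta$ by $2\Delta$ at every client, obtaining an instance $\boldsymbol\nu'$ whose global best arm is not $k^*$. The rewards up to time $\Gamma n$ under the two instances have KL divergence at most $2\Gamma nM\Delta^2$. By (11), their total variation distance is at most $\sqrt{M/\Gamma}\le1/J$.

Declaring $k^*$ is an error under $\boldsymbol\nu'$, and any other declaration is an error under $\boldsymbol\nu$. Therefore

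$$\mathbb P(\tau\le\Gamma n)\le2\delta+1/J.\tag{12}$$

**Step 2: the endpoints of an edge are rarely both silent.** Condition on all prior variables except $\xi=\xi_{k,a,b}$. Write $w=w_{k,a,b}$ and $s=1/(J^2\sqrt n)$. Take $x$ with $[x,x+(J-1)s]\subseteq[-w,w]$, and form the instances of Lemma 3 from the instance with $\xi=x$.

Each entry of these instances is a value that the prior can produce, so they all lie in $\mathcal B(\boldsymbol\mu)$. By (11), $\Delta_k\le s/(2M)$. Hence, for $i>j$, arm $k$ is the global best arm under $P^{ij}$. Its gap is

$$g=\frac{(i-j)s}M-\Delta_k,\qquad\text{and}\qquad\Delta_0\le\Delta_k\le\frac s{2M}\le g\le1 .$$

Thus $\Lambda/g^2\le4\Lambda M^2/s^2=\Gamma n$. Since the algorithm is fast, $P^{ij}(Q_{ab}(n))\le P^{ij}(\tau>\Gamma n)\le\delta$. So Lemma 3 applies, and $P^{ii}$ is the law corresponding to $\xi=x+is$.

Cut $[-w,w]$ into consecutive intervals of length $Js$ and a shorter remainder. By (11), the remainder has prior probability at most $Js/(2w)\le1/J$. Integrate Lemma 3 over $x$ in the initial segment of length $s$ of each interval, and then over the other prior variables. This gives

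$$\mathbb P(Q_{ab}(n))\le\frac2J+\sqrt{\delta+\frac2J}\le\sqrt\delta+\frac4{\sqrt J}.\tag{13}$$

**Step 3: summing over windows.** Let $L_n$ be the smaller of $\kappa_n$ and the number of clients that speak in the window. Suppose that $\tau>\Gamma n$. Then the speakers, together with one endpoint of each edge $\{a,b\}$ for which $Q_{ab}(n)$ occurs, form a vertex cover. Hence in all cases

$$L_n\ge\kappa_n\mathbf 1\{\tau>\Gamma n\}-\sum_{\text{edges }\{a,b\}}\mathbf 1_{Q_{ab}(n)}.$$

The graph has at most $(M-1)\kappa_n$ edges. Let $L$ be the sum of $L_n$ over the regular windows, so that $L\le\min\{R,S\}$. By (12) and (13),

$$\mathbb EL\ge\Big(1-2\delta-\frac1J-(M-1)\Big(\sqrt\delta+\frac4{\sqrt J}\Big)\Big)S .$$

Some fixed $\boldsymbol\nu\in\mathcal N(\boldsymbol\mu)$ satisfies the same bound. For every event $F$ with $P_{\boldsymbol\nu}(F)\ge1-\delta$, we then have

$$\mathbb E_{\boldsymbol\nu}[R\,\mathbf 1_F]\ge\mathbb E_{\boldsymbol\nu}L-\delta S\ge\Big(1-2M\sqrt\delta-\frac{4M}{\sqrt J}\Big)S .$$

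The theorem follows from (10), $\sqrt J\ge\ln\Lambda$ and $\ln\Gamma\le\ln\Lambda+c\ln\ln\Lambda$. ∎

## Proofs of Corollaries 1 and 2

**Corollary 1.** The lower bound is Theorem 3. For the upper bound take $\lambda=\Lambda/64$. If $\Delta_0\le\Delta\le1$, Theorem 1 gives, on $\mathcal E$,

$$\tau\le\frac{2+32\lambda+c\ln\ln(\lambda+1/\Delta_0)}{\Delta^2}\le\frac{\Lambda}{\Delta^2},$$

by the hypothesis on $\Lambda$. So FedCover is fast.

For $\boldsymbol\nu\in\mathcal N(\boldsymbol\mu)$, each margin changes by a factor of at most two. The conflict graphs of $\boldsymbol\nu$ and $\boldsymbol\mu$ therefore differ only on a set of measure at most $2KM\ln2$ under $2\,d\varepsilon/\varepsilon$. Hence $V(\boldsymbol\nu)\le V(\boldsymbol\mu)+2KM^2$, and Theorem 2 completes the proof. ∎

**Corollary 2.** (a) The bound on $\tau$ is Theorem 1. Let $j_0$ be the number of $j$ with $\rho_{u_j}\ge\Delta$. Then $v_j\le M-1$ for $j<j_0$, and $v_j=0$ otherwise.

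Since $B_{u_j}\ge\ln(j+1)$, inequality (8) gives $h_j\to\infty$ and $\ell_j\ge(1-o(1))\ln\ln j$. Also $\sum_{j<j_0-1}\ell_j\le\ln(\rho_0^2/\Delta^2)$. Hence

$$j_0\le(1+o(1))\frac{\ln(1/\Delta^2)}{\ln\ln\ln(1/\Delta)}.$$

The claim follows from (6) and (7).

(b) Apply Theorem 3 to instance (2), with $\Delta_0=\Delta$ and $\Lambda=A\ln\ln(16/\Delta)$. ∎

## Proof of Theorem 4

**(a)** Take $\lambda=\max\{16,2\ln(1/\delta)\}$, so that $\bar n(x)\le c\,\psi(x)$. Make every checkpoint with $2^t\ge C$ full, and allow no other communication. On $\mathcal E$ all declarations are correct, and each $k\ne k^*$ is inactive by time $\max\{\bar n(\sqrt M\Delta_k),2C+1\}$. So $N\le c(T^\circ+CM)$.

If there are $i$ full checkpoints, then $\tau\ge2^{i-1}C\ge iC$. Even with one scalar per use, $CR\le KMiC\le KM\tau\le KN$. This proves (a).

**(b)** Put $y=\ln(1/\Delta_0^2)$, so that $M\omega\sim(M-1)y/\ln y$.

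*Upper bound.* Run FedCover with $\lambda=y/(\ln y)^2$. On $\mathcal E$, Theorem 1 gives $N\le c\lambda T^\circ=o(\omega)\,T^\circ$. Since $V\le(M-1)y$, the proof of Theorem 2 gives $\sum_jv_j\le(1+o(1))M\omega$. By (7) and (8), $\mathbb E\,\Xi=o(\omega)$.

By Markov's inequality, $\Xi\le2\,\mathbb E\,\Xi/\delta=o(\omega)$ with probability at least $1-\delta/2$. Together with (6) and $P(\mathcal E)\ge1-\delta/2$, this shows that, with probability at least $1-\delta$,

$$N+CR\le(1+o(1))\,\omega\,(T^\circ+CM)\quad\text{for all }C\ge0.$$

*Lower bound.* Suppose that an algorithm is $\alpha$-competitive at every $C$. We may assume $\alpha\le y$, since otherwise there is nothing to prove. Let $\boldsymbol\mu$ be instance (2) with gap $\Delta_0$.

All members of $\mathcal B(\boldsymbol\mu)$ have local gaps at least $1$. So those with $\Delta_0\le\Delta(\boldsymbol\nu)\le1$ satisfy $T^\circ(\boldsymbol\nu)\le A\ln y/\Delta(\boldsymbol\nu)^2$, where $A$ depends only on $K,M,\delta$. Taking $C=0$ and using $\tau\le N$, we see that the algorithm is $(\Lambda,\Delta_0)$-fast on $\mathcal B(\boldsymbol\mu)$ with $\Lambda=Ay\ln y$.

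Since $\ln\Lambda\sim\ln y$ and $V(\boldsymbol\mu)=(M-1)y$, Theorem 3 provides $\boldsymbol\nu\in\mathcal N(\boldsymbol\mu)$ with

$$\bar R(\boldsymbol\nu)\ge(1-2M\sqrt\delta-o(1))\,M\omega .$$

On the other hand, competitiveness at $C>0$ gives $\bar R(\boldsymbol\nu)\le\alpha\,(M+T^\circ(\boldsymbol\nu)/C)$. The algorithm does not depend on $C$, so we may let $C\to\infty$. This yields $\bar R(\boldsymbol\nu)\le\alpha M$ and completes the proof. ∎
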